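# How Short a Sharp Threshold Interval Can Be for Random Points in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n$ random points are segmented by joining those within distance $r$, each increasing graph property appears on a short interval of radii. We determine how short it can be. For a property with critical radius $r_0$, on the unit square or the flat torus, the interval has length at least of order $1/(n+n^{3/2}r_0)$. On the torus, an elastic energy of the graph attains this bound, up to a factor $n^{o(1)}$, at every radius below a constant. The shortest interval on the torus therefore has length $n^{-3/2+o(1)}$, far below the $1/n$ given by counting edges. On the square, the boundary forces length at least of order $n^{-7/6}$. For the appearance of a cluster holding a fixed majority of the points, the length is of order exactly $1/n$.

**Contents.** 1. Introduction and Related Works. 2. Procedure. 3. Random Geometric Graphs. 4. Elastic Torus Model. 5. Giant Component: Sharp Threshold and Critical Radius Calculations. 6. Conclusions. 7. Appendix.

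## 1. Introduction and Related Works

Planar data can be segmented by joining points within distance $r$ and reading off the connected clusters. As $r$ grows, one cluster absorbs most of the data. For random data, the probability of this event, or of any increasing graph property, climbs from $\epsilon$ to $1-\epsilon$ on an interval around a critical radius $r_0$. The length $\Delta$ of that interval measures how precisely the critical radius is defined.

In [9], Goel, Rai and Krishnamachari prove that $\Delta=O(n^{-1/2}\log^{3/4}n)$ for every increasing property of $n$ uniform points in the square. They also give one property with $\Delta=\Omega(n^{-1/2})$. In [13], Murphy studies the property that a cluster holds a fraction $\rho>\frac12$ of the points. He states that $\Delta=\Theta(r_0\log^{1/4}n)$ for it, and argues that the general estimate admits no improvement. We ask how far the estimate can be lowered, first for this property and then for the best possible property.

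For graphs with independent edges, the answer is classical. By the Cauchy–Schwarz argument behind [5], no property has a sharper threshold than the number of edges. In the plane, counting edges resolves the radius to order $1/n$, so one might expect $1/n$ to be the limit. On the torus, the limit is instead
$$W(n,r)=\frac{1}{n(1+r\sqrt n)}.$$
Every nontrivial increasing property has $\Delta=\Omega(W(n,r_0))$ [cor. (7)]. At every radius below a constant, some increasing property has $\Delta\le n^{o(1)}W$ [thm. (8)]. Thus, once the mean degree exceeds $1$, the fastest transition uses $n^{1/2+o(1)}$ new edges, however many are already present. For Murphy's property, $r_0=\Theta(n^{-1/2})$ and $\Delta=\Theta(1/n)$ [thm. (15)]. His estimate therefore holds only as an upper bound. It can be improved by a factor $n^{1/2}\log^{1/4}n$, and no property at that radius allows more.

The other general results that we know concern the existence or coarseness of thresholds. In [3], Bradonjić and Perkins characterize sharp thresholds for vertex-monotone properties. In [14], Narayanan proves that thresholds exist on tori, cubes and spheres. In a different direction, Dani, Díaz, Hayes and Moore [8] recover the positions of the points from the graph, taking $r$ as known. We know of no earlier determination of the shortest threshold interval.

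Several of our ideas have precedents. Transformations that move nearly touching particles together occur in Richthammer's work [16] on hard discs. Convex energies of cable networks come from rigidity theory [7]. The winding fraction of points on a circle [1] is a one-dimensional relative of our energy. Our $L^p$ perturbation argument follows the pattern of Meyers [12].

In sec. (2), we outline the method. The lower bounds are proven in sec. (3) and the example is constructed in sec. (4). Murphy's property is treated in sec. (5). The Appendix proves a regularity statement used by the example.

## 2. Procedure

For the lower bound, we increase $r$ and move the points so that the graph does not change. Only pairs at distance very close to $r$ need attention. These pairs form small clusters, and we dilate each cluster about its barycenter. The rate of change of any probability is then controlled by the standard deviation of the divergence of this motion. On the square, a second motion dilates the whole configuration and corrects only the clusters near the boundary.

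For the example, we regard each edge as a cable that becomes taut slightly below length $r$. The network wraps around the torus and cannot collapse, so it has a least energy, and adding cables can only raise it. We show that relaxation barely changes the cable lengths. Each point then carries only $n^{o(1)}$ taut cables, and the least energy fluctuates by at most $n^{1/2+o(1)}$. Each new edge raises it by a constant, so $n^{1/2+o(1)}$ new edges can be detected.

## 3. Random Geometric Graphs

### 3.1. Definitions

Let $\mathcal B$ be the unit square or the flat torus $\mathbb T=\mathbb R^2/\mathbb Z^2$, with Euclidean distance. We write $f\lesssim g$ for $f=O(g)$. In this section all constants are absolute.

**Definition 1.** For $x\in\mathcal B^n$, the graph $G(x;r)$ joins $i\ne j$ when $d(x_i,x_j)\le r$. As in [9], $\mathcal X_n$ is a uniform element of $\mathcal B^n$.

**Definition 2.** A property $\mathcal A$ of graphs on $n$ vertices is *increasing* if it is closed under adding edges. It is *nontrivial* if it contains some graphs but not all. Put $r(n,\epsilon)=\inf\{r:\mathbf P(G(\mathcal X_n;r)\in\mathcal A)\ge\epsilon\}$ and $r_0=r(n,\frac12)$. For $\epsilon\in(0,\frac12)$, put
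$$\Delta(n,\epsilon)=r(n,1-\epsilon)-r(n,\epsilon).$$

**Definition 3.** For $i<j$, a *link* from $i$ to $j$ is a vector $y\in\mathbb R^2$ representing $x_j-x_i$. There is one on the square, and one for each lift on the torus. Given $r$, let $H_\tau$ be the multigraph of links with $\big||y|-r\big|\le\tau$. A component of $H_\tau$ is *flat* if its points have lifts $\tilde x_i\in\mathbb R^2$ such that each of its links equals $\tilde x_j-\tilde x_i$. On the square every component is flat.

### 3.2. Continuity Results

The lower bounds come from a continuity estimate that does not require monotonicity.

**Theorem 4.** *Let $\mathcal A$ be any set of graphs on $\{1,\dots,n\}$. Then $P(r)=\mathbf P(G(\mathcal X_n;r)\in\mathcal A)$ is Lipschitz, and almost everywhere*
$$|P'(r)|\lesssim n(1+r\sqrt n).$$
*On the square, also $|P'(r)|\lesssim n/\sqrt r$.*

The proof follows two lemmas. We may assume $0<r\le\operatorname{diam}\mathcal B$. Put
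$$t=\tfrac1{200}\min\{r,\,1/(nr)\},\qquad a=8\pi rt.$$
Thus $a$ is the area of the annulus $\big||y|-r\big|\le2t$, and $ena\le\frac12$. Let $C_i$ be the component of $i$ in $H_{2t}$.

**Lemma 5.** *We have $\mathbf P(|C_i|>k\mid x_i)\le(ena)^k$ for $k\ge1$. For $0<h\le t$, let $N_h$ count the links of $H_h$ that lie in non-flat components of $H_{2t}$. Then $\mathbf E N_h\lesssim hn^{3/2}r$.*

**Proof.** If $|C_i|>k$, then $H_{2t}$ has a tree on $k+1$ vertices containing $i$. The conditional probability of this is at most $\binom nk(k+1)^{k-1}a^k\le(ena)^k$.

The second claim concerns only the torus. Mark a link counted by $N_h$, and extend it to a spanning tree of its component. The link vectors along some fundamental cycle sum to an $m\in\mathbb Z^2\setminus\{0\}$. This cycle, with a possibly empty tail, contains the marked link. List this subgraph as a path on $N$ distinct vertices, followed by an unmarked link that closes a cycle of length $k$, where $2\le k\le N$. Necessarily $N\ge1/(2r)$ and $|m|\le N$.

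The $N-1$ steps of the path range over a product of annuli of volume $4\pi rh\,a^{N-2}$. We bound the fraction of this volume for which the cycle can close.

Let $Z$ be uniform on a circle about $0$ of radius in $[r/2,2r]$. For $z\ne0$, the condition $\big||z+Z|-r\big|\le2t$ confines the cosine of the angle between $z$ and $Z$ to an interval of length $O(t/|z|)$. Its probability is therefore $O(\sqrt{t/|z|})$. Apply this with $Z$ the last step of the path, and with $z$ the sum of the preceding $k-2$ cycle steps minus $m$.

We have $\mathbf E|z|^{-1/2}\lesssim r^{-1/2}$. For $k=2$ this holds because $|z|\ge1$. For $k>2$ it follows by averaging over the direction of one step. The fraction is thus $O(\sqrt{t/r})$.

Summing over the vertices, the marked link, $k$ and $m$ gives
$$\mathbf EN_h\lesssim n^2rh\sqrt{t/r}\sum_{N\ge1/(2r)}N^42^{-N}\lesssim n^2r^2h\sqrt{t/r}\le hn^{3/2}r.\qquad\square$$

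**Lemma 6.** *There is a Lipschitz vector field $v=(v_1,\dots,v_n)$ on $\mathcal B^n$ with the following properties.*

1. *For each link $y$ of $H_t$ from $i$ to $j$, we have $v_j-v_i=\sigma y/r$ with $\sigma\in[0,1]$. If $C_i$ is flat, then $\sigma=1$.*
2. *If $x_i\in\partial\mathcal B$, then $|v_i|\le2|C_i|$.*
3. *$\operatorname{Var}(\operatorname{div}v)\lesssim n^2(1+nr^2)$.*

*On the square, for $r\ge n^{-1/2}$, there is also a field satisfying 1 and 2 with $\operatorname{Var}(\operatorname{div}v)\lesssim n^2/r$.*

**Proof.** On a flat component of $H_\tau$, put $v_i^\tau=(\tilde x_i-b)/r$, where $b$ is the barycenter of the lifts. On other components, put $v_i^\tau=0$. Define
$$v=\frac1t\int_t^{2t}v^\tau\,d\tau.$$
Since $|v_i^\tau|\le2|C_i|$, properties 1 and 2 hold.

Consider $k$ points, and move each by at most $\zeta$. Their multigraph $H_\tau$ changes only for a set of $\tau\in[t,2t]$ of measure $O(k^2\zeta)$. For other $\tau$, each $v_i^\tau$ changes by at most $2\zeta/r$. Taking $k=n$ shows that $v$ is Lipschitz.

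Almost everywhere, $H_{2t}$ is locally constant and $v_i$ depends only on the points of $C_i$. Its partial derivatives are then $O(|C_i|^3/t)$. Hence
$$\operatorname{div}v=\sum_Cg(C),\qquad |g(C)|\lesssim|C|^4/t,$$
where $C$ ranges over the components of $H_{2t}$. Here $g(C)$ depends only on the points of $C$, and it vanishes for singletons.

The Efron–Stein inequality [2] says that $\operatorname{Var}Y\le\sum_i\mathbf E(Y-Y_i)^2$ whenever $Y_i$ does not depend on $x_i$. Let $Y_i$ be the sum above, computed with point $i$ deleted. By lem. (5),
$$\operatorname{Var}(\operatorname{div}v)\lesssim t^{-2}\sum_i\mathbf E\big[|C_i|^8;\,|C_i|\ge2\big]\lesssim n^2a/t^2\lesssim n^2(1+nr^2).$$

For the second field, keep the definition of $v_i^\tau$ on components having a point within $\tau$ of $\partial\mathcal B$. On all other components, put $v_i^\tau=x_i/r$. Properties 1 and 2 still hold. The same argument shows that $v$ is Lipschitz and that
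$$\operatorname{div}v=\frac{2n}r+\sum_Cg(C),\qquad|g(C)|\lesssim\frac{|C|^4}{rt}.$$
Now $g(C)=0$ unless $C$ has a point within $2t$ of the boundary. Charging each such component to one of these points gives
$$\operatorname{Var}(\operatorname{div}v)\lesssim\frac1{r^2t^2}\sum_j\mathbf E\big[|C_j|^9;\,d(x_j,\partial\mathcal B)\le2t\big]\lesssim\frac n{r^2t}\lesssim\frac{n^2}r.\qquad\square$$

**Proof** (*Theorem 4*). Let $\chi$ decrease smoothly from $1$ to $0$ on $[1-\zeta,1+\zeta]$, with $|\chi'|\le1/\zeta$. Retain each link $y$ independently with probability $\chi(|y|/r)$. Let $F(x,r)$ be the probability that the resulting simple graph belongs to $\mathcal A$. It is multilinear in the retention probabilities, with partial derivatives in $[-1,1]$.

Suppose $\zeta r\le t$, and let $v$ be either field from lem. (6). Only links of $H_{\zeta r}$ contribute to the derivatives of $F$. For such a link, property 1 gives
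$$(\partial_r+v\cdot\nabla)\frac{|y|}r=(\sigma-1)\frac{|y|}{r^2}.$$
Therefore $|\partial_rF+v\cdot\nabla F|\le2N_{\zeta r}/(\zeta r)$. This vanishes on the square and has mean $O(n^{3/2}r)$ on the torus.

By the divergence theorem, property 2 and lem. (5), both $\mathbf E\operatorname{div}(Fv)$ and $\mathbf E\operatorname{div}v$ are $O(n)$. Consequently,
$$|\mathbf E[v\cdot\nabla F]|\le|\operatorname{Cov}(F,\operatorname{div}v)|+O(n)\le\sqrt{\operatorname{Var}(\operatorname{div}v)}+O(n).$$
This proves both bounds for $\frac d{dr}\mathbf EF$, since the second follows from the first when $r<n^{-1/2}$. Integrate over a compact interval of positive radii and let $\zeta\to0$. $\square$

### 3.3. Continuum Sharp Threshold Interval Length

**Corollary 7.** *For every nontrivial increasing property,*
$$\frac{\Delta(n,\epsilon)}{1-2\epsilon}\gtrsim
\begin{cases}W(n,r_0)\gtrsim n^{-3/2}&\text{on the torus,}\\[2pt]
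W(n,r_0)+\sqrt{r_0}/n\gtrsim n^{-7/6}&\text{on the square.}\end{cases}$$

**Proof.** We may assume $\Delta\le1/n$. Then $W(n,r)$ is comparable to $W(n,r_0)$ throughout the threshold interval, on which $P$ rises by $1-2\epsilon$. Thm. (4) gives the term $W(n,r_0)$.

If $r_0\ge2n^{-1/2}$, then $r\ge r_0/2$ on the interval, and thm. (4) gives the term $\sqrt{r_0}/n$ on the square. For smaller $r_0$, that term is $O(W(n,r_0))$.

Finally, $W(n,r_0)\ge\frac12n^{-7/6}$ when $r_0\le n^{-1/3}$, and $\sqrt{r_0}/n\ge n^{-7/6}$ otherwise. $\square$

## 4. Elastic Torus Model

**Theorem 8.** *There is an absolute constant $r_*>0$ such that the following holds on $\mathbb T$. Fix $\kappa\in(0,1)$. For every sequence $r=r(n)\in(0,r_*]$, there are increasing, isomorphism-invariant properties $\mathcal A_n$ with*
$$\mathbf P\big(G(\mathcal X_n;r)\in\mathcal A_n\big)\to0,\qquad
\mathbf P\big(G(\mathcal X_n;r+n^\kappa W(n,r))\in\mathcal A_n\big)\to1.$$

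The proof ends in sec. (4.3). Here and in the Appendix, constants may depend on $\kappa$, and $n$ is large.

### 4.1. Definitions

Rescale the torus to $\mathbb T_R$, of side $R=1/r\ge20$, so that the radius $r$ becomes $1$. Put
$$D=\frac n{R^2},\qquad L=n^{\kappa/3},\qquad w=\frac LD,\qquad\beta=L^{-1/4},\qquad\delta=\frac{L^2}{D\sqrt n}.$$
We assume $D\ge L^2$, so that $\delta\le w\le1/L$. Smaller $D$ will be handled by counting edges. Throughout, $s\in\{1,1+\delta\}$. Write $x_{ij}$ for a shortest lift of $x_j-x_i$. For $u\in(\mathbb R^2)^n$, write $u_{ij}=u_j-u_i$.

**Definition 9.** The *cable energy* is the convex function $\psi(y)=\big(1+(|y|-1)/w\big)_+^3$. Put
$$E_s(x,u)=\sum_{i<j,\ |x_{ij}|\le s}\psi(x_{ij}+u_{ij}),\qquad\Phi_s(x)=\inf_uE_s(x,u).$$

**Definition 10.** A configuration $x$ is *$s$-regular* if:

- (R1) every point of $\mathbb T_R$ is within $2\beta$ of some $x_i$;
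- (R2) for each $i$, at most $40L$ indices $j$ satisfy $\big||x_{ij}|-1\big|\le2w$;
- (R3) $E_s(x,\cdot)$ has a minimizer with $|u_{ij}|\le w/2$ whenever $|x_{ij}|\le3$.

**Proposition 11.** *With probability $1-o(1)$, $\mathcal X_n$ is $s$-regular.*

This is proven in the Appendix.

### 4.2. The Increasing Property

The energy is defined using positions. The next lemma shows that it nevertheless respects containment of graphs.

**Lemma 12.** *Let $r_*$ be small enough. If $x$ and $x'$ satisfy (R1) and $G(x;s)\subseteq G(x';1)$, then $\Phi_s(x)\le\Phi_1(x')$.*

**Proof.** We first claim that some $\alpha>0$ has the following property on the unit torus. If two indexed configurations are $\alpha$-dense and $d(x_i',x_j')\le d(x_i,x_j)+\alpha$ for all $i,j$, then some isometry $g$ satisfies $d(x_i',gx_i)\le\frac1{10}$ for all $i$.

Otherwise, take counterexamples with $\alpha\to0$. Along a subsequence, the sets $\{(x_i,x_i')\}$ converge in the Hausdorff metric on $\mathbb T\times\mathbb T$. The limit is the graph of a $1$-Lipschitz surjection. Such a self-map of a compact metric space is an isometry [4, Thm. 1.6.15], which is a contradiction.

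Return to $\mathbb T_R$. Cut a shortest segment from $x_i$ to $x_j$ into $\lceil|x_{ij}|/(1-4\beta)\rceil$ equal pieces. Replace each division point by a sample point within $2\beta$. This gives a walk in $G(x;1)$, hence in $G(x';1)$, so
$$|x'_{ij}|\le|x_{ij}|/(1-4\beta)+1.$$
If $r_*\le\alpha/2$, the claim applies after rescaling. Thus $x_i'=gx_i+h_i$ with $|h_i|\le R/10$, where $g$ is an isometry with orthogonal linear part $O$.

For an edge $ij$ of $G(x;s)$, the vector $Ox_{ij}+h_{ij}$ lifts $x_j'-x_i'$ and has length less than $R/2$. It therefore equals $x'_{ij}$. Since $\psi$ is radial and nonnegative, every $u$ satisfies
$$E_1(x',u)\ge E_s\big(x,O^{-1}(h+u)\big)\ge\Phi_s(x).\qquad\square$$

### 4.3. Torus Sharp Threshold Interval Length

**Lemma 13.** *Let $\mu_s$ be a median of $\Phi_s(\mathcal X_n)$. With probability $1-o(1)$, we have $|\Phi_s(\mathcal X_n)-\mu_s|\le L^{3/2}\sqrt n$.*

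**Proof.** Let $x,x'$ be $s$-regular and agree outside an index set $S$. Let $u$ be the minimizer for $x$ given by (R3). For $i\notin S$, put $u_i'=u_i$. For $i\in S$, put $u_i'=u_l$, where $x_l$ is within $2\beta$ of $x_i'$.

Edges avoiding $S$ have the same energy in $E_s(x',u')$ as in $E_s(x,u)$. Any other edge of $G(x';s)$ has $|u'_{ij}|\le w/2$. Its energy is at most $27$, and is zero unless $|x'_{ij}|\ge1-2w$. By (R2) and symmetry,
$$|\Phi_s(x)-\Phi_s(x')|\le1080L|S|.$$

The regular configurations with $\Phi_s\le\mu_s$ have probability at least $\frac13$, as do those with $\Phi_s\ge\mu_s$. A regular configuration violating the conclusion is at Hamming distance $\Omega(\sqrt{Ln})$ from one of these sets. By the bounded differences inequality [2], the Hamming distance to a set of product measure at least $\frac13$ is $O(\sqrt n)$ in probability. $\square$

**Lemma 14.** *With probability $1-o(1)$, we have $\Phi_{1+\delta}(\mathcal X_n)\ge\Phi_1(\mathcal X_n)+\frac18L^2\sqrt n$.*

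**Proof.** Let $Z$ count the pairs with $1<|x_{ij}|\le1+\delta$. On the torus, the indicators of different pairs are pairwise independent. Thus $\operatorname{Var}Z\le\mathbf EZ$, while $\mathbf EZ\ge\pi(n-1)D\delta\ge3L^2\sqrt n$. So $Z\ge L^2\sqrt n$ with probability $1-o(1)$.

At the minimizer $u$ of $E_{1+\delta}$ given by (R3), each of these pairs has energy at least $\frac18$. Hence
$$\Phi_{1+\delta}(x)\ge E_1(x,u)+Z/8\ge\Phi_1(x)+Z/8.\qquad\square$$

**Proof** (*Theorem 8*). Suppose $D\ge L^2$, and let $\mu=(\mu_1+\mu_{1+\delta})/2$. By lems. (13, 14), with probability $1-o(1)$,
$$\Phi_1(\mathcal X_n)<\mu<\Phi_{1+\delta}(\mathcal X_n).$$
Let $\mathcal A_n$ consist of the graphs that contain a spanning copy of $G(x;1+\delta)$ for some $x$ satisfying (R1) and $\Phi_{1+\delta}(x)>\mu$. This property is increasing and isomorphism-invariant. It holds for $G(\mathcal X_n;1+\delta)$ with probability $1-o(1)$.

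If $\mathcal X_n$ satisfies (R1) and $G(\mathcal X_n;1)\in\mathcal A_n$, then relabeling $x$ and applying lem. (12) gives $\Phi_1(\mathcal X_n)>\mu$. This has probability $o(1)$. In the original units, the two radii differ by
$$r\delta=\frac{L^2}{n^{3/2}r}\le2L^2W(n,r)\le n^\kappa W(n,r).$$

Now suppose $D<L^2$, and work in the original units. Let $e_0$ and $e_1$ be the mean numbers of edges at radii $r$ and $r+L/n$. Both variances are at most $e_1$, and $e_1-e_0\gtrsim L\sqrt{e_1}$. By Chebyshev's inequality, the property of having at least $(e_0+e_1)/2$ edges separates the two radii. Finally, $L/n\le L(1+L)W(n,r)\le n^\kappa W(n,r)$. $\square$

## 5. Giant Component: Sharp Threshold and Critical Radius Calculations

Let $\mathcal B$ be the square, and fix $\rho\in(\frac12,1)$. Let $\Lambda(r)$ be the order of the largest component of $G(\mathcal X_n;r)$. We read the property of [13] as the event $\Lambda(r)\ge\rho n$, as in the appendix of that paper. Constants in this section may depend on $\rho$ and $\epsilon$.

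Let $\theta(\lambda)$ be the percolation probability for a planar Poisson process of intensity $\lambda$, with connection distance $1$. It is continuous, vanishes at the critical intensity, and tends to $1$ [11]. Choose $\lambda$ with $\theta(\lambda)=\rho$.

**Theorem 15.** *For the property $\Lambda(r)\ge\rho n$ and fixed $\epsilon\in(0,\frac12)$,*
$$r_0=\sqrt{\lambda/n}+O(1/n),\qquad\Delta(n,\epsilon)=\Theta(1/n).$$

We use the central limit theorem of Penrose [15, Thm. 10.22], with the centering found by Chen, Yao and Guo [6]. Together they imply that the largest component of the Poisson graph in $[0,\ell]^2$ has order
$$\lambda\theta(\lambda)\ell^2+O_{\mathbf P}(\ell)\qquad(\ell\to\infty).\tag{1}$$
The next lemma converts this fluctuation in size into a fluctuation in radius.

**Lemma 16.** *There is $c>0$ such that, for every fixed $b>0$, all large $n$ and $\lambda/2\le nr^2\le2\lambda$, the following holds with probability at least $1-\epsilon/3$. If $n/2<\Lambda(r)\le(1+\rho)n/2$, then $\Lambda(r+b/n)\ge\Lambda(r)+cb\sqrt n$.*

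**Proof.** Tile $\mathcal B$ by equal boxes of side $(1+o(1))M/\sqrt n$. Call a box good if it has at most $2M^2$ points and contains an empty disc of radius $3r$. As $n\to\infty$ and then $M\to\infty$, the probability that the box of $x_1$ is good tends to $1$. By Markov's inequality, we can fix $M$ so that bad boxes hold at most $n/4$ points with probability at least $1-\epsilon/4$.

On this event, a component $C$ with $|C|>n/2$ meets at least $n/(8M^2)$ good boxes. Let $f$ be the distance to $C$. In each such box, take a quarter disc of radius $r/2$ with its corner at a point of $C$. Slide it along a straight line until its corner reaches the center of the empty disc.

The trajectories stay in the box and fill a band of width at least $r/4$. Along each, the $1$-Lipschitz function $f$ passes from below $r$ to above $2r$. So $\{r<f\le r+b/n\}$ has area at least $rb/(4n)$ in the box, and total area $\Omega(b/\sqrt n)$.

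Condition on the labels and positions of the points of $C$. Since $|C|>n/2$, the other points are independent and uniform on $\{f>r\}$. There are at least $(1-\rho)n/2$ of them. Whenever the area bound holds, $\Omega(b\sqrt n)$ of them lie in $\{r<f\le r+b/n\}$, with conditional probability $1-o(1)$. All of these join $C$ by radius $r+b/n$. $\square$

**Proof** (*Theorem 15*). Enlarge $[0,\ell]^2$ until it meets its $(n+1)$st Poisson point, at $\ell=\ell_n$. Then $\ell_n=\sqrt{n/\lambda}+O_{\mathbf P}(1)$, and the first $n$ points, divided by $\ell_n$, have the law of $\mathcal X_n$. The order of the largest component is monotone in $\ell$, so eq. (1) gives $\Lambda(1/\ell_n)=\rho n+O_{\mathbf P}(\sqrt n)$.

Put $r_\pm=\sqrt{\lambda/n}\pm b_0/n$, with $b_0$ a large constant. By monotonicity in the radius, with probability at least $1-\epsilon/3$,
$$\Lambda(r_-)\le\rho n+b_0\sqrt n,\qquad\Lambda(r_+)\ge\rho n-b_0\sqrt n.$$
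Choose $b>b_0/c$, and apply lem. (16) at $r_+$ and at $r_--b/n$. Each of the events
$$\Lambda(r_++b/n)\ge\rho n,\qquad\Lambda(r_--b/n)<\rho n$$
then has probability at least $1-2\epsilon/3$. This locates $r_0$ and gives $\Delta\le2(b_0+b)/n$. The lower bound is cor. (7). $\square$

## 6. Conclusions

On the torus, the shortest threshold interval at a radius $r\le r_*$ has length $n^{o(1)}W(n,r)$. Over all radii, the shortest has length $n^{-3/2+o(1)}$. The same scale governs how well the graph determines its radius. For $r\le r_*$, the total variation distance between the graphs at radii $r$ and $r+h$ tends to $0$ when $h=o(W)$, and to $1$ when $h\ge n^\kappa W$.

On the square, the majority-cluster property has an interval of length $\Theta(1/n)$, which is optimal at its radius, and no property at any radius goes below order $n^{-7/6}$. We have not shown that the exponent $7/6$ is attained, nor that the factor $n^\kappa$ in thm. (8) can be removed.

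## 7. Appendix

We prove prop. (11), in the notation of sec. (4.1). Fix $p=100/\kappa$, and let $q$ be its conjugate exponent.

### 7.1. Sampled Kernels

Define
$$J(y)=\nabla\psi(y)\mathbf 1_{|y|\le s},\qquad K(y)=w\nabla^2\psi(y)\mathbf 1_{|y|\le s},\qquad k_0(y)=w^{-1}\mathbf 1_{||y|-1|\le2w}.$$
Let $k$ denote $k_0$ or an entry of $J$ or $K$. Then $k$ is even or odd, and $|k|\lesssim k_0$. It is a sum of boundedly many radial functions, each $O(k_0)$, multiplied by fixed polynomials in $y/|y|$. The standard decay of Bessel functions gives
$$|\partial^\nu\hat k(\xi)|\lesssim(1+|\xi|)^{-1/2}\qquad(|\nu|\le2).\tag{2}$$

Tile $\mathbb T_R$ by equal squares with side in $[\beta/2,\beta]$. By Chernoff's bound, with probability $1-O(ne^{-cL})$, (R2) holds and every square has $1+O(\beta)$ times its mean number of points. Then (R1) holds too.

Divide each square into parts of equal area, one part $Q_i$ for each of its points $x_i$. Thus $|Q_i|=(1+O(\beta))/D$, and $Q_i$ lies within $2\beta$ of $x_i$. For $z\in Q_i$ and $z'\in Q_j$, put
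$$k^x(z,z')=\frac{k(x_{ij})}{D^2|Q_i||Q_j|},\qquad M_k(z,z')=k^x(z,z')-k(z'-z).$$
The kernel $M_k$ is symmetric or antisymmetric, and it vanishes when $d(z,z')>2$. Fix a smooth $\eta\ge0$, supported in the unit disc, with $\int\eta=1$.

We use Rudelson's inequality [17] in its usual symmetrized form. For at most $n$ independent random vectors $a_i$ in a Hilbert space,
$$\mathbf E\Big\|\sum a_i\otimes a_i\Big\|\lesssim\Big\|\sum\mathbf E\,a_i\otimes a_i\Big\|+\log n\;\mathbf E\max_i\|a_i\|^2.\tag{3}$$

**Lemma 17.** *With probability $1-o(1)$, each $k$ above satisfies:*

- *(a) $\int|M_k(z,z')|\,dz'\lesssim1$ for all $z$;*
- *(b) $|\int M_k(z,z')f(z')\,dz'|\lesssim\beta$ for all $z$, whenever $f\equiv1$ or $f$ is a translate of $\eta$;*
- *(c) the operator with kernel $M_k$ has norm $o(1)$ on $L^p$ and on $L^q$.*

**Proof.** Part (a) follows from (R2).

For (b), condition on $x_i$. The sum $D^{-1}\sum_jk(x_{ij})f(x_j)$ has mean $(1-\frac1n)\int k(y)f(x_i+y)\,dy$. Its terms are independent and $O(1/L)$, and its variance is $O(1/L)$. By Bernstein's inequality, it deviates from its mean by more than $\beta$ with probability at most $2e^{-c\sqrt L}$. Take a union bound over $i$ and a $\beta$-net of translates. Passing to arbitrary translates, and from points to cells, costs $O(\beta)$ by (R2) and the smoothness of $f$.

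For (c), part (a) bounds the operator on $L^1$ and $L^\infty$. By Riesz–Thorin interpolation, it suffices to treat $L^2$. Put $\gamma=\beta^{1/4}$, and split $k=k_1+k_2$ with $k_1=k*\gamma^{-2}\eta(\cdot/\gamma)$. Both $k_1$ and its gradient are $O(\gamma^{-3})$. So $M_{k_1}$ has norm $O(\beta\gamma^{-3})=O(\gamma)$.

The remainder satisfies
$$k_2(0)=0,\qquad|k_2|\lesssim1/w,\qquad\int k_2^2\lesssim1/w,\qquad\sup|\hat k_2|\lesssim\sqrt\gamma,$$
where the last bound uses eq. (2). Convolution with $k_2$ thus has norm $O(\sqrt\gamma)$. The norm of $k_2^x$ is at most $1+O(\beta)$ times that of the matrix $A=(k_2(x_{ij})/D)$.

Split the indices into sets $I$ and $I'$. Given the points indexed by $I'$, the rows $a_i$ of the block $A_{I,I'}$ are independent. The matrix $\sum_i\mathbf E\,a_i\otimes a_i$, with conditional expectations, is $|I|/n$ times the Gram matrix of the functions
$$b_j=D^{-1/2}k_2(x_j-\cdot)\in L^2(\mathbb T_R),\qquad j\in I'.$$
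That Gram matrix has norm $\|\sum b_j\otimes b_j\|$. We have $\|b_j\|^2\lesssim1/L$ and $\|\sum\mathbf E\,b_j\otimes b_j\|\le\sup|\hat k_2|^2\lesssim\gamma$.

Given $x_i$ alone, $\|a_i\|^2$ is a sum of independent terms of size $O(L^{-2})$, with total mean $O(1/L)$. Bernstein's inequality gives $\mathbf E\max_i\|a_i\|^2\lesssim1/L$. Two applications of eq. (3) now yield
$$\mathbf E\|A_{I,I'}\|^2\lesssim\gamma+\frac{\log n}L=o(1).$$
Since $A$ has zero diagonal, it is four times the average of these blocks, padded with zeros, over all splittings. Markov's inequality completes the proof. $\square$

### 7.2. Linear Equilibrium

From now on, assume all the events of sec. (7.1). For $U,V:\mathbb T_R\to\mathbb R^2$, put
$$[U]_p=\sup_{|y|\le4}\|U(\cdot+y)-U\|_p,\qquad dU(z,z')=U(z')-U(z),$$
$$B_0(U,V)=\iint dU^{\mathsf T}K(z'-z)\,dV,\qquad B(U,V)=\iint dU^{\mathsf T}K^x\,dV.$$
The double integrals are over $(z,z')\in\mathbb T_R\times\mathbb T_R$.

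**Lemma 18.** *For $U\in L^p$, we have $[U]_p\lesssim\sup\{B_0(U,V):[V]_q\le1\}$.*

**Proof.** The Fourier symbol of $B_0$ is $m(\xi)=2\int(1-\cos\xi\cdot y)K(y)\,dy$. By rotational symmetry, $\int K=c_KI$, where $c_K$ is bounded above and below by positive constants.

The matrix $K(y)$ is positive semidefinite. For $1-w/2\le|y|\le1$, it dominates $3w^{-1}ee^{\mathsf T}$, where $e=y/|y|$. For unit vectors $e'$,
$$\int_{S^1}(1-\cos\xi\cdot e)(e\cdot e')^2\,de\gtrsim\min\{1,|\xi|^2\}.$$
This follows from Taylor expansion near $0$, decay of the oscillatory part at infinity, and strict positivity in between. Hence $m(\xi)\succeq c\min\{1,|\xi|^2\}I$.

Put $T=\hat K/c_K$, so that $m=2c_K(I-T)$. For $|y|,|y'|\le4$, put $\omega(\xi)=(e^{-i\xi\cdot y}-1)(e^{i\xi\cdot y'}-1)$. Then
$$\omega m^{-1}=\frac{\omega}{2c_K}(I+T+T^2+T^3)+\omega T^4m^{-1}.$$
The first term is the Fourier transform of a measure of bounded total variation.

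The derivatives of the second term of order $j\le2$ are $O(|\xi|^{-j})$. For $|\xi|\ge1$, this follows from eq. (2). For $|\xi|\le1$, it follows from the lower bound on $m$, since the derivatives of order $j$ of both $\omega$ and $m$ are $O(|\xi|^{2-j})$. By Mikhlin's theorem and transference to the torus [10], these derivative bounds make it an $L^q$ multiplier. So $\omega m^{-1}$, set to zero at $\xi=0$, is bounded on $L^q(\mathbb T_R)$ uniformly in $R,w,y,y'$.

Given a trigonometric polynomial $g$, apply the multiplier $m^{-1}$ to $g(\cdot-y)-g$, and call the result $V$. Then $[V]_q\lesssim\|g\|_q$ and $B_0(U,V)=\int(U(\cdot+y)-U)\cdot g$. Duality gives the lemma. $\square$

**Lemma 19.** *For $U\in L^p$ and $V\in L^q$,*
$$[U]_p\lesssim\sup\{B(U,V'):[V']_q\le1\},\tag{4}$$
$$\Big|\iint J^x\cdot dV\Big|\lesssim\beta R^{2/p}[V]_q,\qquad\iint k_0^x\,|dV|\lesssim R^{2/p}[V]_q.\tag{5}$$

**Proof.** Insert $1=\int\eta(z-a)\,da$ in each double integral. For fixed $a$, only points $z,z'$ within distance $3$ of $a$ contribute. We may therefore replace $V$ by $V_a=(V-V(a))\mathbf 1_{d(\cdot,a)\le3}$, and likewise $U$ by $U_a$. By Fubini's theorem and Hölder's inequality,
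$$\int\|U_a\|_p^p\,da\lesssim[U]_p^p,\qquad\int\|V_a\|_q^q\,da\lesssim[V]_q^q,\qquad\int\|V_a\|_1\,da\lesssim R^{2/p}[V]_q.$$

Expand the localized form of $B-B_0$ into four terms. The two that evaluate $U_a$ and $V_a$ at the same point are $O(\beta)\|U_a\|_p\|V_a\|_q$, by lem. (17b). The other two are $o(1)\|U_a\|_p\|V_a\|_q$, by lem. (17c). Integrating in $a$ gives
$$|B(U,V)-B_0(U,V)|\le o(1)[U]_p[V]_q.$$
Together with lem. (18), this proves eq. (4).

Next, $\iint J(z'-z)\cdot dV=0$ by translation invariance, so $J^x$ may be replaced by $M_J$. Its two localized terms are $O(\beta)\|V_a\|_1$, by lem. (17b). The localized integral of $k_0^x|dV|$ is $O(\|V_a\|_1)$, by (R2). Integrating in $a$ proves eq. (5). $\square$

### 7.3. The Minimizer

**Proof** (*Proposition 11*). It remains to verify (R3). For $u\in(\mathbb R^2)^n$, let $U$ equal $u_i$ on $Q_i$. If $v_i$ is the mean of $V$ on $Q_i$, then
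$$B(U,V)=b(u,v):=D^{-2}\sum_{i,j}u_{ij}^{\mathsf T}K(x_{ij})v_{ij}.$$
By eq. (4), the form $b$ is nondegenerate on the space $\sum_iu_i=0$. In that space, let
$$\mathcal K=\{u:\ |u_{ij}|\le\sqrt\beta\,w\text{ whenever }|x_{ij}|\le3\}.$$
This set is convex, and it is compact by (R1).

For $u\in\mathcal K$ and $|x_{ij}|\le s$, write
$$\nabla\psi(x_{ij}+u_{ij})=J(x_{ij})+w^{-1}K(x_{ij})u_{ij}+e_{ij}(u).$$
Put $e_{ij}=0$ for other pairs. The Hessian of $\psi$ is $O(w^{-3})$-Lipschitz on $|y|\le1+2w$, and $\psi$ vanishes on $|y|\le1-w$. Hence $|e_{ij}(u)|\lesssim\beta k_0(x_{ij})$.

Define $u'$, with $\sum_iu_i'=0$, by
$$b(u',v)=-wD^{-2}\sum_{i,j}\big(J(x_{ij})+e_{ij}(u)\big)\cdot v_{ij}\qquad\text{for all }v.$$
By eqs. (4, 5), the corresponding step function satisfies $[U']_p\lesssim w\beta R^{2/p}$. If $|x_{ij}|\le3$, then
$$|Q_i||Q_j||u'_{ij}|^p\le\int_{|y|\le4}\|U'(\cdot+y)-U'\|_p^p\,dy\lesssim[U']_p^p.$$
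Since $DR\le n$ and $\sqrt\beta=n^{-\kappa/24}$, it follows that
$$|u'_{ij}|\lesssim w\beta(DR)^{2/p}\le w\beta n^{\kappa/50}=o(\sqrt\beta\,w).$$

Thus the continuous map $u\mapsto u'$ sends $\mathcal K$ into itself, and Brouwer's theorem gives a fixed point. At a fixed point, the gradient of $E_s(x,\cdot)$ vanishes. By convexity it is a global minimizer, and it satisfies (R3). $\square$
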